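# On the ground sets for which the duals of composed optimization problems in Banach spaces have the same value

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka, Boţ and Vargyas proved that the Lagrange and Fenchel-Lagrange duals of a convex composed problem over a convex set $X\subseteq\mathbb R^n$ have the same optimal value, without any constraint qualification. We determine the closed convex subsets $X$ of a Banach space for which this remains true for all feasible problems with lower semicontinuous inner functions. Either $X$ is weakly compact, or every affine function on $X$ that is bounded on bounded sets has distinct level sets at a positive distance. On every other closed convex set we construct a problem satisfying Slater's condition for which the Lagrange dual has no gap, while the Fenchel and Fenchel-Lagrange duals have one. For the same data we also characterize equality for each fixed multiplier, and strong duality under Slater's condition. The three resulting classes of sets differ already in Hilbert spaces.

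**Key words** Conjugate duality, Composed functions, Duality gap, Weak compactness, Basic sequences

**AMS subject classification** 46B15, 49N15, 90C25

## 1 Introduction

Many optimization models consist in minimizing a composed function $f(F(x))$ over a set $X$ subject to composed constraints $g(G(x))\le0$. For $X\subseteq\mathbb R^n$, Wanka, Boţ and Vargyas [15], continuing [14], compared the Lagrange dual $(D_L)$, the Fenchel dual $(D_F)$ and the Fenchel-Lagrange dual $(D_{FL})$ of such a problem. For convex data with increasing outer functions they proved that $v(D_L)=v(D_{FL})$ ([15, Theorem 3]), and that a Slater-type condition gives strong duality for all three duals ([15, Theorem 5]). The first result needs no constraint qualification, because all inner functions have the same domain $X$ and its relative interior is nonempty. This argument is not available when the variable is a function, for instance a control with pointwise bounds.

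Other hypotheses on the outer and inner functions have been studied in finite dimensions in [7] and [12]. In infinite dimensions there are interiority conditions ([2], [4]), conditions on epigraphs of conjugates characterizing stable strong Fenchel-Lagrange duality ([5], [6]), and characterizations of a zero gap for given functions ([3]). Two classical conditions involve $X$ alone. One is weak compactness. The other is closedness of the affine hull, to which the Attouch-Brezis condition [2] reduces here. Among the converse results, the closest one known to us is that of Ernst and Théra [8], who showed that an interiority condition is in a certain sense necessary for exactness of the infimal convolution. It concerns attainment rather than optimal values. A gap for finite lower semicontinuous functions on an incomplete space is given in [13].

Our purpose is to find the exact limit of the two theorems of [15] among closed convex subsets of Banach spaces, for lower semicontinuous data. The main result, Theorem 4, says that $v(D_L)=v(D_{FL})$ for all feasible problems on $X$ if and only if $X$ is weakly compact or every affine function on $X$ that is bounded on bounded sets has distinct level sets at a positive distance. The difficulty lies in the necessity, since an affine function violating this condition may be discontinuous and then cannot be used as data. We show that any failure of weak compactness allows one to replace it by two lower semicontinuous convex functions.

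As an illustration, take $X=\mathbb R\times\{u\in L^2(0,1):\|u\|_r\le1\}$ in $\mathbb R\times L^2(0,1)$ and assume Slater's condition. For $r=2$ strong duality holds. For $2<r<\infty$ neither classical condition applies and dual solutions may fail to exist, but there is never a gap. For $r=\infty$ gaps occur.

Section 2 contains the preliminary results, and section 3 introduces the problem and its duals. In section 4 we construct the gaps and prove the three characterizations. Section 5 treats cones, bounded sets and cylinders, and identifies the spaces in which no gap can occur.

## 2 Preliminaries

Let $E$ be a real Banach space with dual $E^*$, and let $X\subseteq E$ be nonempty, closed and convex. We denote by $\operatorname{aff}X$ its affine hull and by $X_\infty=\{d:X+d\subseteq X\}$ its recession cone. Continuity of a function on $X$ always refers to the norm topology of $X$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)^T$.

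**Definition 1** *By $\mathcal B(X)$ we denote the space of affine functions $z:X\to\mathbb R$ that are bounded on bounded subsets of $X$. Such a function has* separated levels *if, whenever $\alpha<\beta$,*
$$\inf\{\|a-b\|:a,b\in X,\ z(a)=\alpha,\ z(b)=\beta\}>0.$$

A segment joining $\{z\le\alpha\}$ to $\{z\ge\beta\}$ meets both level sets, so this infimum is also the distance between $\{z\le\alpha\}$ and $\{z\ge\beta\}$. Thus uniform continuity implies separated levels, and separated levels imply continuity.

We give $\hat E=E\times\mathbb R$ the norm $\|(x,s)\|=\|x\|+|s|$ and write $\hat x=(x,1)$. The closed convex cone generated by $X\times\{1\}$ is
$$K=\{s\hat x:s>0,\ x\in X\}\cup(X_\infty\times\{0\}),$$
and $Z=K-K$ is the linear span of $X\times\{1\}$. Every affine function on $X$ has the form $z(x)=\hat z(\hat x)$ for a unique linear functional $\hat z$ on $Z$.

**Proposition 1** *An affine function $z$ belongs to $\mathcal B(X)$ if and only if there is $M>0$ such that*
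$$|\hat z(w)|\le M\|w\|\quad\text{for all }w\in K.\tag{1}$$

*Proof* Sufficiency is clear. Let $z\in\mathcal B(X)$ and fix $x_0\in X$. For $x\in X$ and $\rho=1+\|x-x_0\|$ we have
$$z(x)-z(x_0)=\rho\big(z(x_0+\rho^{-1}(x-x_0))-z(x_0)\big).$$
Hence $|z(x)|\le M(1+\|x\|)$ on $X$ for some $M$, which gives (1) for $w=s\hat x$. For $w=(d,0)$, apply this estimate to $x_0+sd$, divide by $s$ and let $s\to\infty$. □

The next proof follows the familiar scheme of separating algebraically first and establishing regularity afterwards (cf. [11]).

**Proposition 2** *Let $\varphi,\chi:X\to\mathbb R$ be convex and lower semicontinuous, with $\varphi+\chi\ge c$ for some $c\in\mathbb R$. Then $c-\chi\le z\le\varphi$ for some $z\in\mathcal B(X)$.*

*Proof* The convex function
$$h(u)=\inf\{\varphi(x)+\chi(y):x,y\in X,\ x-y=u\}$$
satisfies $c\le h(0)<+\infty$. Its domain $X-X$ is convex and symmetric. Therefore $h$ is finite on $X-X$, and its directional derivative at $0$ is finite and sublinear on the span of $X-X$. By the Hahn-Banach theorem there is a linear functional $\ell$ on $E$, possibly discontinuous, with $h\ge c+\ell$. This means that
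$$\varphi(x)-\ell(x)\ge c-\chi(y)-\ell(y)\quad\text{for all }x,y\in X.$$
Thus $z=\ell+\inf_X(\varphi-\ell)$ lies between $c-\chi$ and $\varphi$.

Let $X_R=\{x\in X:\|x\|\le R\}$ be nonempty. This complete metric space is covered by the closed sets $\{\varphi\le N,\ \chi-c\le N\}$, $N\in\mathbb N$. By Baire's theorem, $|z|\le N$ on a neighbourhood in $X_R$ of some $x_0\in X_R$, for some $N$. This neighbourhood contains $x_0+\lambda(X_R-x_0)$ for some $\lambda\in(0,1)$. Consequently $|z-z(x_0)|\le2N/\lambda$ on $X_R$. □

We close the section with three known results.

**Theorem 1** (cf. section 2.3 in [16]) *If $h$ is a convex function from a normed space to $\overline{\mathbb R}$ and $h(0)<+\infty$, then $h^{**}(0)=\lim_{\delta\downarrow0}\inf_{\|u\|\le\delta}h(u)$.*

**Theorem 2** (cf. section 8.6 in [10]) *Let $\chi,\psi_1,\dots,\psi_k:X\to\mathbb R$ be convex, and suppose that some $x'\in X$ satisfies $\psi_i(x')<0$ for all $i$. Then*
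$$\inf\{\chi(x):x\in X,\ \psi(x)\le0\}=\max_{t\in\mathbb R^k_+}\inf_X(\chi+t^T\psi).$$

A sequence is *basic* if it is a Schauder basis of its closed linear span. Its coefficient functionals are then continuous on that span, and its partial sum projections $P_N$ are uniformly bounded. The property is preserved by passing to a subsequence and by multiplying the terms by nonzero scalars.

**Theorem 3** (Bessaga-Pełczyński and Kadec-Pełczyński, cf. section 1.5 in [1]) *If a sequence of unit vectors in a Banach space has no subsequence converging weakly to a nonzero vector, then it has a basic subsequence.*

## 3 The composed problem and its duals in a Banach space

We consider the problem
$$(P)\qquad\inf_{x\in\mathcal A}f(F(x)),\qquad\mathcal A=\{x\in X:g(G(x))\le0\}.$$

**Definition 2** *The problem $(P)$ is* admissible *if $\mathcal A\ne\emptyset$, the components of $F:X\to\mathbb R^m$ and $G:X\to\mathbb R^l$ are convex and lower semicontinuous, and $f:\mathbb R^m\to\mathbb R$ and the components of $g:\mathbb R^l\to\mathbb R^k$ are convex and componentwise increasing (not necessarily strictly).*

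From now on $(P)$ is admissible. Since $f$ and $g$ are continuous and increasing, $\varphi=f\circ F$ and the components of $\psi=g\circ G$ are convex and lower semicontinuous. When only real-valued $F$ and $G$ are specified, $f$ and $g$ are the identity of $\mathbb R$. Slater's condition reads
$$(S)\qquad\exists x'\in X:\ \psi_i(x')<0,\quad i=1,\dots,k.$$

With $h_X^*(p)=\sup_X(p-h)$ for $p\in E^*$, the duals of [15] are
$$(D_L)\qquad\sup_{t\in\mathbb R^k_+}\inf_X(\varphi+t^T\psi),$$
$$(D_F)\qquad\sup_{p\in E^*,\,q\in\mathbb R^m}\Big\{-f^*(q)-(q^TF)_X^*(p)+\inf_{\mathcal A}p\Big\},$$
$$(D_{FL})\quad\sup_{\substack{p\in E^*,\,q\in\mathbb R^m,\\q'\in\mathbb R^l,\,t\in\mathbb R^k_+}}\Big\{-f^*(q)-(t^Tg)^*(q')-(q^TF)_X^*(p)-(q'^TG)_X^*(-p)\Big\}.$$
Optimal values are denoted by $v(\cdot)$. We write $\vartheta_L(t)$ and $\vartheta_{FL}(t)$ for the optimal values of $(D_L)$ and $(D_{FL})$ when the multiplier $t\in\mathbb R^k_+$ is kept fixed.

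The usual formula for the conjugate of a composition eliminates $q$ and $q'$. We include its short proof.

**Proposition 3** *For $p\in E^*$ and $t\in\mathbb R^k_+$ one has*
$$\inf_X(\varphi-p)=\max_q\{-f^*(q)-(q^TF)_X^*(p)\},$$
$$\inf_X(t^T\psi+p)=\max_{q'}\{-(t^Tg)^*(q')-(q'^TG)_X^*(-p)\}.$$
*In particular,*
$$\vartheta_{FL}(t)=\sup_{p\in E^*}\Big\{\inf_X(\varphi-p)+\inf_X(t^T\psi+p)\Big\}.\tag{2}$$

*Proof* It suffices to prove the first formula. The Young-Fenchel inequality gives "$\ge$", so we may assume that the left-hand side is a real number $c$. The convex function $u\mapsto\inf_{x\in X}\{f(F(x)+u)-p(x)\}$ is less than $+\infty$ on $\mathbb R^m$ and equals $c$ at $0$. It is therefore finite and has a subgradient $q$ at $0$. Substituting $y=F(x)+u$, we obtain
$$f(y)-q^Ty+q^TF(x)-p(x)\ge c\quad\text{for all }y\in\mathbb R^m,\ x\in X,$$
which is the required inequality. □

**Proposition 4** *For $t\in\mathbb R^k_+$ the following formulas hold, where $x$ and $y$ range over $X$:*
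$$\vartheta_{FL}(t)=\lim_{\delta\downarrow0}\inf\{\varphi(x)+t^T\psi(y):\|x-y\|\le\delta\},\tag{3}$$
$$v(D_{FL})=\lim_{\delta\downarrow0}\inf\{\varphi(x):\|x-y\|\le\delta,\ \psi(y)\le\delta\mathbf 1\}.\tag{4}$$

*Proof* Consider the convex functions
$$h_t(u)=\inf\{\varphi(x)+t^T\psi(y):x-y=u\},\qquad h(u,s)=\inf\{\varphi(x):x-y=u,\ \psi(y)\le s\}$$
on $E$ and $E\times\mathbb R^k$. Both are less than $+\infty$ at the origin. For $t\ge0$, both $-h_t^*(p)$ and $-h^*(p,-t)$ equal the expression in braces in (2). For other $t$ one has $h^*(p,-t)=+\infty$. Hence $h_t^{**}(0)=\vartheta_{FL}(t)$ and $h^{**}(0,0)=v(D_{FL})$, and Theorem 1 applies. □

## 4 The ground sets on which the duals agree

### 4.1 Arbitrary ground sets

We first record the relations from [15] that do not depend on the dimension.

**Proposition 5** *One has $\vartheta_{FL}\le\vartheta_L$, and both $v(D_L)$ and $v(D_F)$ lie between $v(D_{FL})$ and $v(P)$. Under $(S)$,*
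$$v(D_{FL})=v(D_F)\le v(D_L)=v(P),$$
*and $(D_F)$ has an optimal solution if and only if $(D_{FL})$ has one.*

*Proof* The inequalities follow from Proposition 3 and from $t^T\psi\le0$ on $\mathcal A$. Under $(S)$, Theorem 2 gives $v(D_L)=v(P)$. It also gives $\inf_{\mathcal A}p=\max_{t\ge0}\inf_X(t^T\psi+p)$. By Proposition 3, the objective of $(D_F)$ is then the attained maximum over $(q',t)$ of the objective of $(D_{FL})$. □

The remaining inequality can be strict on a very simple set.

*Example 1* Let $E=\mathbb R\times L^2(0,1)$ and $X=\{(s,u):|u|\le1\text{ a.e.}\}$. The functions
$$F(s,u)=\operatorname*{ess\,sup}_{0<\xi<1}\,(u(\xi)-s\xi),\qquad G(s,u)=F(s,-u)$$
are finite, convex and lower semicontinuous on $X$. They vanish at the origin and satisfy $F\ge-1$ and $F+G\ge0$. Thus $v(P)=0$.

Let $u_n$ be the characteristic function of $(0,1/n)$, and put $a_n=(n,-u_n)$ and $b_n=(n,u_n)$. Then $F(a_n)=G(b_n)=-1$ and $\|a_n-b_n\|\to0$. So $(S)$ holds, and (4) yields
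$$v(D_F)=v(D_{FL})=-1<0=v(D_L)=v(P).$$

### 4.2 The construction of a duality gap

The next proposition is the central step. It majorizes a possibly discontinuous affine function by a lower semicontinuous convex one, while keeping a prescribed sequence of zeros.

**Proposition 6** *Let $z\in\mathcal B(X)$, and let $a_n\in X$ satisfy $z(a_n)=0$ for all $n\ge1$. Assume one of the following:*

*(a) $(\hat a_n)$ is a basic sequence in $\hat E$;*

*(b) $a_n=c_n+nd$, where $(c_n)$ is a bounded sequence in $X$, $d\in X_\infty\setminus\{0\}$ and $\hat z(d,0)=0$.*

*Then there are a convex lower semicontinuous function $\omega:X\to\mathbb R$ and a constant $M'$ such that $\omega(a_n)=0$ for all $n$ and*
$$|z(x)|\le\omega(x)\le M'(1+\|x\|)\quad\text{for all }x\in X.$$

*Proof* Let $U\subseteq K$ be the cone of finite nonnegative combinations of the $\hat a_n$. We first find $\kappa>0$ with the following property.

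$(*)$ If $\eta>0$ and $\emptyset\ne T\subseteq U$ has diameter at most $\eta$, then there is a finite-dimensional subspace $H\subseteq\ker\hat z$ such that every $u\in T$ can be written as $u=h+r$ with $h\in H$, $r\in K$ and $\|r\|\le\kappa\eta$.

In case (a), fix $u^0\in T$ and choose $N$ with $u^0\in H:=\operatorname{span}\{\hat a_1,\dots,\hat a_N\}$. For $u\in T$ put $h=P_Nu$. Then $r=u-P_Nu$ belongs to $U$ and equals $(I-P_N)(u-u^0)$. So $(*)$ holds with $\kappa=1+\sup_N\|P_N\|$.

In case (b), write $u\in T$ as
$$u=\sum_n\lambda_n\hat c_n+\Big(\sum_nn\lambda_n\Big)(d,0),\qquad\lambda_n\ge0.$$
The set $T$ is bounded, and $\sum_n\lambda_n$ is the last coordinate of $u$. Hence the first sum is bounded uniformly on $T$. Since $d\neq0$, it follows that $\sum_nn\lambda_n\le\Lambda$ with $\Lambda$ independent of $u\in T$. The vector $r=\sum_{n>N}\lambda_n\hat c_n\in K$ has norm at most $\Lambda N^{-1}\sup_n\|\hat c_n\|$, which is at most $\eta$ for large $N$. Thus $(*)$ holds with $\kappa=1$ and $H=\operatorname{span}\{(d,0),\hat c_1,\dots,\hat c_N\}$.

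Now define, for $x\in X$,
$$\omega_0(x)=\inf\{\|\hat x-u\|:u\in U,\ \hat x-u\in K\}.$$
This function is convex, vanishes at every $a_n$ and satisfies $0\le\omega_0(x)\le1+\|x\|$. Its lower semicontinuous hull $\bar\omega$ on $X$ has the same three properties.

Fix $x\in X$ and $\tau>\bar\omega(x)$. There are $x_j\in X$ with $x_j\to x$, $\|x_j-x\|\le\tau$ and
$$\hat x_j=u_j+v_j,\qquad u_j\in U,\quad v_j\in K,\quad\|v_j\|\le\tau.$$
Since $\|u_j-\hat x\|\le2\tau$, we may apply $(*)$ to $\{u_j:j\ge1\}$ with $\eta=4\tau$ and write $u_j=h_j+r_j$. The sequence $(h_j)$ is bounded in the finite-dimensional space $H$, so a subsequence converges to some $h\in H$. Along it, $r_j+v_j\to\hat x-h$. Because $K$ is a closed convex cone, we obtain
$$\hat x-h\in K,\qquad\|\hat x-h\|\le(4\kappa+1)\tau.$$
From $\hat z(h)=0$ and (1) it follows that $|z(x)|=|\hat z(\hat x-h)|\le M(4\kappa+1)\tau$. Letting $\tau\downarrow\bar\omega(x)$, we see that $\omega=M(4\kappa+1)\bar\omega$ has the required properties. □

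**Proposition 7** *Assume that $X$ is not weakly compact and that some $z\in\mathcal B(X)$ does not have separated levels. Then there are convex lower semicontinuous functions $\omega_1,\omega_2:X\to[0,\infty)$ of at most linear growth, and sequences $(a_n)$, $(b_n)$ in $X$, such that*
$$\omega_1+\omega_2\ge1\text{ on }X,\qquad\omega_1(a_n)=\omega_2(b_n)=0,\qquad\|a_n-b_n\|\to0.\tag{5}$$

*Proof* If $z$ is continuous, choose $\alpha<\beta$ whose level sets are at distance zero, and take
$$\omega_1=\frac{|z-\alpha|}{\beta-\alpha},\qquad\omega_2=\frac{|z-\beta|}{\beta-\alpha}.$$

Let $z$ be discontinuous. After a translation and the subtraction of a constant, $0\in X$, $z(0)=0$ and $z$ is discontinuous at $0$. In particular, $z$ extends linearly to the span of $X$. If $X_\infty\ne\{0\}$, we fix $d\in X_\infty\setminus\{0\}$ and subtract an element of $E^*$ from $z$ so that $z(d)=0$. This preserves the discontinuity. After multiplying $z$ by a nonzero constant, there are $y_n\in X$ with $y_n\to0$ and $z(y_n)\ge1$. The points $e_n=y_n/z(y_n)$ satisfy
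$$e_n\in X,\qquad e_n\to0,\qquad z(e_n)=1.$$
We next choose $w_n\in X$ such that $z(w_n)$ has a finite limit $\gamma$.

*Case 1: $X_\infty\neq\{0\}$.* Take $w_n=2nd$.

*Case 2: $X_\infty=\{0\}$, and some bounded sequence in $X$ has no weakly convergent subsequence.* Take for $(w_n)$ a subsequence of it along which $z$ converges.

*Case 3: $X_\infty=\{0\}$, and every bounded sequence in $X$ has a weakly convergent subsequence.* Since $X$ is weakly closed but not weakly compact, the Eberlein-Šmulian theorem shows that it is unbounded. Hence there are unit vectors $v_j$ such that, for every $R>0$, $Rv_j\in X$ for all large $j$. Passing to a subsequence, we may assume that $(v_j)$ converges weakly and that $z(v_j)\to\mu\in\mathbb R$. The weak limit belongs to $X_\infty$, so it is $0$. By Mazur's theorem, every tail of $(Rv_j)$ has a convex combination of norm at most $1$. Therefore
$$R|\mu|\le\sup\{|z(x)|:x\in X,\ \|x\|\le1\}\quad\text{for all }R>0,$$
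and $\mu=0$. We can thus choose $w_n=nv_{j_n}\in X$ with $z(w_n)\to0$.

In all cases we may assume that $s_n=\gamma+\frac14-z(w_n)\in[0,\frac12]$. Put
$$a_n=\tfrac12(w_n+s_ne_n),\qquad b_n=\tfrac12\big(w_n+(s_n+\tfrac12)e_n\big),\qquad\tilde z=4z-2\gamma-\tfrac12.$$
Then $a_n,b_n\in X$, $\|a_n-b_n\|\to0$, $\tilde z(a_n)=0$ and $\tilde z(b_n)=1$.

In Case 1 both sequences are of the type in Proposition 6(b). In Case 2 the norms $\|\hat a_n\|$ are bounded and $2a_n-w_n\to0$, so $(\hat a_n/\|\hat a_n\|)$ has no weakly convergent subsequence. In Case 3 we have $\|\hat a_n\|\to\infty$. Every weak subsequential limit of $(\hat a_n/\|\hat a_n\|)$ then lies in $K$ and has last coordinate $0$, so it is $0$. The same arguments apply to $(b_n)$. Using Theorem 3 twice, we may therefore assume in Cases 2 and 3 that both $(\hat a_n)$ and $(\hat b_n)$ are basic.

Proposition 6 now provides $\omega_1\ge|\tilde z|$ vanishing at the $a_n$ and $\omega_2\ge|\tilde z-1|$ vanishing at the $b_n$. They satisfy (5). □

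### 4.3 The equality of $v(D_L)$ and $v(D_{FL})$

We can now prove the main result.

**Theorem 4** *For a nonempty closed convex subset $X$ of a Banach space the following statements are equivalent:*

*(i) $v(D_L)=v(D_{FL})$ for every admissible problem on $X$;*

*(ii) $v(P)=v(D_L)=v(D_F)=v(D_{FL})$ for every admissible problem on $X$ satisfying $(S)$;*

*(iii) $X$ is weakly compact, or every $z\in\mathcal B(X)$ has separated levels.*

*Moreover, suppose that (iii) fails. Let $f$ and $g$ be any nonconstant outer functions as in Definition 2, such that some $y^0\in\mathbb R^l$ satisfies $g_i(y^0)<0$ for all $i$. Then for every $N>0$ there are inner functions of at most linear growth for which $(P)$ is admissible, $(S)$ holds and*
$$v(D_F)=v(D_{FL})=f(0),\qquad v(P)=v(D_L)\ge f(0)+N.$$

*Proof* Proposition 5 shows that (i) implies (ii).

(iii) ⇒ (i). Suppose first that $X$ is weakly compact, and fix $t\ge0$. By (3) there are $x_n,y_n\in X$ with $\|x_n-y_n\|\to0$ and $\varphi(x_n)+t^T\psi(y_n)\to\vartheta_{FL}(t)$. Along a subsequence, $x_n$ and $y_n$ converge weakly to the same point $\bar x\in X$. Weak lower semicontinuity gives
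$$\vartheta_{FL}(t)\ge\varphi(\bar x)+t^T\psi(\bar x)\ge\vartheta_L(t).\tag{6}$$
Taking suprema over $t$ proves (i).

Suppose next that every $z\in\mathcal B(X)$ has separated levels. Let $t\ge0$ be such that $c=\vartheta_L(t)>-\infty$. Proposition 2 provides $z\in\mathcal B(X)$ with
$$c-t^T\psi\le z\le\varphi.\tag{7}$$
Given $\varepsilon>0$, choose $\delta>0$ smaller than the distance between $\{z\le c-2\varepsilon\}$ and $\{z\ge c-\varepsilon\}$, and such that $\delta\,t^T\mathbf 1\le\varepsilon$. If $\psi(y)\le\delta\mathbf 1$, then $z(y)\ge c-\varepsilon$. If also $\|x-y\|\le\delta$, then $\varphi(x)\ge z(x)>c-2\varepsilon$. By (4), $v(D_{FL})\ge c-2\varepsilon$. Since $\varepsilon$ and $t$ were arbitrary, (i) follows.

It remains to prove the last assertion, which contains (ii) ⇒ (iii). Choose a nonconstant component $g_i$. The functions $s\mapsto f(s\mathbf 1)$ and $s\mapsto g_i(y^0+s\mathbf 1)$ are convex and increasing. They are nonconstant, because every vector lies componentwise between two points of any line with direction $\mathbf 1$. Hence they tend to $+\infty$, and there is $\lambda>0$ with
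$$f(\lambda\mathbf 1)\ge f(0)+N,\qquad g_i(y^0+\lambda\mathbf 1)>0.$$
With the functions of Proposition 7, define
$$F=2\lambda\omega_1\mathbf 1,\qquad G=y^0+2\lambda\omega_2\mathbf 1.$$
Each $b_n$ is a Slater point. We have $\varphi\ge f(0)=\varphi(a_n)$, so (4) gives $v(D_{FL})=f(0)$. A feasible point satisfies $\omega_2<\frac12$, and hence $\omega_1>\frac12$ by (5). Thus $v(P)\ge f(0)+N$, and Proposition 5 completes the proof. □

*Remark 1* Lower semicontinuity cannot be dropped on any infinite-dimensional $X$. Indeed, there are points $x_0+e_n\in X$ with $x_0\in X$ and linearly independent $e_n\to0$, and an affine function $z$ with $z(x_0)=0$ and $z(x_0+e_n)=1$. For $F=z$ and $G=\frac12-z$ one has $v(D_L)=\frac12$. Formula (4), whose proof does not use semicontinuity, gives $v(D_{FL})\le0$. In the other direction, the functions of Proposition 7 need not be continuous, and we do not claim that (iii) is necessary when only continuous inner functions are allowed.

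### 4.4 Equality for every fixed multiplier

The proof of [15, Theorem 3] shows more than its statement, namely that $\vartheta_L=\vartheta_{FL}$. This property has a different characterization.

**Theorem 5** *The equality $\vartheta_L(t)=\vartheta_{FL}(t)$ holds for every admissible problem on $X$ and every $t\ge0$ if and only if $X$ is weakly compact or every $z\in\mathcal B(X)$ is uniformly continuous.*

*Proof* The weakly compact case is (6). Suppose that all members of $\mathcal B(X)$ are uniformly continuous and that $c=\vartheta_L(t)>-\infty$. By (7),
$$\varphi(x)+t^T\psi(y)\ge c+z(x)-z(y),$$
so (3) gives $\vartheta_{FL}(t)\ge c$.

Conversely, suppose that the equality always holds and that $X$ is not weakly compact. By Theorem 4 every $z\in\mathcal B(X)$ is continuous. Hence, for fixed $x_0\in X$, the data $F=z$ and $G=z(x_0)-z$ are admissible. For $t=1$, formula (3) turns the equality into
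$$\lim_{\delta\downarrow0}\inf\{z(x)-z(y):x,y\in X,\ \|x-y\|\le\delta\}=0.$$
This is uniform continuity. □

There are sets on which the conclusion of [15, Theorem 3] holds although this stronger property fails.

*Example 2* Let $E$ be the Hilbert space of real sequences with $\|x\|^2=\sum_{j\ge1}4^{-j}x_j^2<\infty$, and let
$$X=\Big\{x\in E:\sum_{i>j}x_i^2\le1+x_j\text{ for all }j\ge1\Big\}.$$
This set is convex and unbounded, and it is closed by Fatou's lemma. The constraint with $j=1$ shows that $X\subseteq\ell^2$ and that bounded subsets of $X$ are bounded in $\ell^2$. Also, $X$ contains the ball of $\ell^2$ with centre $0$ and radius $\frac12$. Up to constants, $\mathcal B(X)$ therefore consists of the functions $z(x)=\sum_ic_ix_i$ with $c\in\ell^2$.

Let $c\neq0$ and let $c_j$ be its first nonzero coordinate. On the level set $\{z=\alpha\}$ we have
$$|c_j||x_j|\le|\alpha|+\|c\|_2\sqrt{1+x_j}.$$
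So $x_j$ is bounded there, and consequently the tail $(x_i)_{i\ge j}$ is bounded in $\ell^2$. Suppose that $z(a_n)=\alpha$, $z(b_n)=\beta$ and $\|a_n-b_n\|\to0$. The tails of $a_n-b_n$ are bounded in $\ell^2$ and tend to $0$ coordinatewise, hence weakly. Thus $\alpha=\beta$, and every $z\in\mathcal B(X)$ has separated levels.

Now take $c_i=1/i$. Given $N$, define $y$ by $y_j=0$ for $j\ge N$ and, by downward recursion, $y_j=N^2+\sum_{j<i<N}y_i^2$ for $j<N$. Let $x$ differ from $y$ only by $x_N=N$. Then $x,y\in X$, $\|x-y\|=N2^{-N}$ and $z(x)-z(y)=1$. So $z$ is not uniformly continuous.

### 4.5 Strong duality for $(D_F)$ and $(D_{FL})$

When dual solutions are required, weak compactness no longer helps. The sufficiency in Theorem 6 below also follows from [2], and the necessity is in the spirit of [8].

**Proposition 8** *If $\operatorname{aff}X$ is closed, every $z\in\mathcal B(X)$ extends to a continuous affine function on $E$. Otherwise, some continuous $z\in\mathcal B(X)$ has no such extension.*

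*Proof* We use the classical norm
$$\|w\|_Z=\inf\{\|u\|+\|v\|:u,v\in K,\ w=u-v\}$$
on $Z$. It dominates the norm of $\hat E$ and agrees with it on $K$. It is complete, since the sums and tails of absolutely convergent series in $K$ belong to $K$. By Proposition 1, $Z^*=\{\hat z:z\in\mathcal B(X)\}$. The inclusion $J:Z\to\hat E$ has closed range exactly when $\operatorname{aff}X$ is closed.

If the range is closed, the open mapping and Hahn-Banach theorems show that $J^*$ is onto. Otherwise, by the closed range theorem, there is $\hat z$ in the norm closure of $J^*(\hat E^*)$ but not in $J^*(\hat E^*)$. The corresponding $z$ has no continuous affine extension. On bounded subsets of $X$ it is a uniform limit of continuous functions, so it is continuous. □

**Theorem 6** *The following statements are equivalent:*

*(i) for every admissible problem on $X$ satisfying $(S)$ and $v(P)>-\infty$, the dual $(D_{FL})$ has an optimal solution with value $v(P)$;*

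*(ii) the same holds for $(D_F)$;*

*(iii) $\operatorname{aff}X$ is closed.*

*Proof* By Proposition 5, (i) and (ii) are equivalent. Assume (iii). Theorem 2 gives $t\ge0$ with $\vartheta_L(t)=c=v(P)$. By Proposition 8, the function $z$ in (7) equals $p+\beta$ with $p\in E^*$ and $\beta\in\mathbb R$. Then $\inf_X(\varphi-p)\ge\beta$ and $\inf_X(t^T\psi+p)\ge c-\beta$. Proposition 3 supplies the remaining components of an optimal solution.

If (iii) fails, take the continuous function $z$ of Proposition 8. It is nonconstant, so after adding a constant we may assume that it takes both signs. The problem with $F=z$ and $G=-z$ satisfies $(S)$ and has value $0$. Statement (i) would give $p\in E^*$ and $t\ge0$ with
$$\inf_X(z-p)+\inf_X(p-tz)=0.$$
This implies $(1-t)z\ge0$ on $X$, so $t=1$. But then $z-p$ is constant on $X$, a contradiction. □

## 5 Special cases

### 5.1 Cones

For cones the three characterizations coincide, and a failure is already visible on continuous linear data.

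**Theorem 7** *Let $X$ be a closed convex cone. The statements of Theorem 4 hold if and only if $X-X$ is closed. If it is not closed, there is a linear functional $z$ on $X-X$, continuous on $X$, such that the problem with $F=z$ and $G=-z$ satisfies $(S)$ and*
$$v(P)=v(D_L)=0,\qquad v(D_F)=v(D_{FL})=-\infty.$$

*Proof* We have $\operatorname{aff}X=X-X$, so Proposition 8 gives the sufficiency. If $X-X$ is not closed, take $z$ from Proposition 8 with $z(0)=0$. By the Hahn-Banach theorem, its linear extension to $X-X$ is unbounded. Choose linearly independent $d_1,d_2\in X$. By adding an element of $E^*$ to $z$ we arrange that $z(d_1)=1$ and $z(d_2)=-1$. Then $(S)$ holds and $v(P)=0$.

There are $x_n,y_n\in X$ with $x_n-y_n\to0$ and $z(x_n)-z(y_n)\to-\infty$. Adding to both points the same nonnegative multiple of $d_1$ or $d_2$, we obtain $z(y_n)=0$. Now (4) and Proposition 5 apply. □

An instance is the cone of nondecreasing functions in $L^2(0,1)$, whose span is a proper dense subspace.

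### 5.2 Bounded sets and cylinders

For a nonempty bounded closed convex set $C\subseteq E$ consider the condition

$(U)$ every bounded affine function on $C$ is a uniform limit on $C$ of continuous affine functions on $E$.

If $C=-C$, let $E_C$ be the span of $C$ normed by the gauge of $C$. It is a Banach space with closed unit ball $C$.

**Theorem 8** *Let $C$ be nonempty, bounded, closed and convex.*

*(a) The statements of Theorem 4 hold for $X=C$ if and only if $C$ is weakly compact or satisfies $(U)$.*

*(b) They hold for $X=\mathbb R\times C$ if and only if $C$ satisfies $(U)$. In that case every $z\in\mathcal B(X)$ is uniformly continuous.*

*(c) If $C=-C$ is weakly compact, then $(U)$ holds if and only if $E_C$ is reflexive.*

*Proof* A function $z\in\mathcal B(C)$ has bounded range. If it has separated levels, dividing this range into finitely many short intervals shows that it is uniformly continuous. For such $z$, formulas (2) and (3) with $F=z$, $G=z(x_0)-z$ and $t=1$ give
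$$\sup_{p\in E^*}\Big\{\inf_C(z-p)-\sup_C(z-p)\Big\}=0.$$
Thus $z$ is a uniform limit as in $(U)$. Conversely, every such limit is uniformly continuous. This proves (a).

The set $\mathbb R\times C$ is not weakly compact, and the members of $\mathcal B(\mathbb R\times C)$ are the functions $(s,x)\mapsto\beta s+z(x)$ with $\beta\in\mathbb R$ and $z\in\mathcal B(C)$. This gives (b).

For (c), let $J_C:E_C\to E$ be the inclusion. Since $\mathcal B(C)=\mathbb R+E_C^*$, condition $(U)$ means that $J_C^*$ has norm dense range, that is, that $J_C^{**}$ is injective. This is true if $E_C$ is reflexive. Conversely, by Goldstine's theorem and the weak compactness of $C$, the operator $J_C^{**}$ maps the unit ball of $E_C^{**}$ into $C=J_C(C)$. If it is injective, then $E_C^{**}=E_C$. □

*Remark 2* For $C=\{u\in L^2(0,1):\|u\|_r\le1\}$ with $2\le r\le\infty$, one has $E_C=L^r(0,1)$. This space is reflexive exactly for $r<\infty$ and closed in $L^2(0,1)$ exactly for $r=2$. This proves the three assertions about these sets in the introduction. Together with Example 2, it shows that the classes of sets in Theorems 4, 5 and 6 are different in Hilbert spaces.

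*Remark 3* Let $C=-C$. Since $J_C$ is injective and maps the unit ball onto a closed set, $J_C^{**}$ is injective if and only if $J_C$ is tauberian, that is, $(J_C^{**})^{-1}(E)=E_C$ (cf. [9]). So the statements of Theorem 4 hold on $C$ precisely when $J_C$ is weakly compact or tauberian.

### 5.3 The spaces in which no gap occurs

**Theorem 9** *The statements of Theorem 4 hold for all nonempty closed convex $X\subseteq E$ if and only if $\dim E<\infty$. They hold for all bounded ones if and only if $E$ is reflexive. In both cases the counterexamples can be chosen with one constraint, with $(S)$, and with objective and constraint affine and continuous on $X$.*

*Proof* Both sufficiency statements follow from Theorem 4. If $\dim E=\infty$, take a normalized basic sequence $(e_n)$ (cf. [1]), and let $X$ be the closed convex cone of all $\sum_n\lambda_ne_n$ with $|\lambda_n|\le2^{-n}\lambda_1$ for $n\ge2$. The subspace $X-X$ contains every $e_n$ but not $\sum_nn2^{-n}e_n$. Hence Theorem 7 applies.

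If $E$ is not reflexive, it contains a bounded sequence $(w_n)$ without weakly convergent subsequences. By Theorem 3 we may assume that $(\hat w_n)$ is basic. Let $X$ consist of all $x$ for which $\hat x$ has an expansion $\sum_n\lambda_n(x)\hat w_n$ with
$$0\le n\lambda_{2n}(x)\le\lambda_{2n-1}(x)\quad\text{for all }n.$$
This set is closed and convex. The last coordinate gives $\sum_n\lambda_n(x)=1$, so $X$ is bounded. Consider the affine function $z$ on $X$ given by
$$z=\sum_n(n+1)\lambda_{2n},\qquad1-z=\sum_n(\lambda_{2n-1}-n\lambda_{2n}).$$
Both series have nonnegative continuous terms. Thus $z$ and $1-z$ are nonnegative and lower semicontinuous, and $z$ is continuous. The points
$$a_n=w_{2n-1},\qquad b_n=\frac{nw_{2n-1}+w_{2n}}{n+1}$$
belong to $X$ and satisfy $z(a_n)=0$, $z(b_n)=1$ and $\|a_n-b_n\|\to0$. For $F=z$ and $G=\frac12-z$, condition $(S)$ holds, and (4) and Proposition 5 give
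$$v(D_F)=v(D_{FL})=0<\tfrac12=v(D_L)=v(P).\qquad\square$$
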